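# Least Squares Formulations of Generalized Eigenvalue Problems for Linearly Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Several dimensionality reduction methods require the top $\ell$ eigenvectors of $XSX^Tw=\lambda XX^Tw$, where $X$ holds the data and $S$ is built from the labels. Sun, Ji and Ye showed that $\ell$ least squares regressions produce them when the data are linearly independent before centering. For other data, the known exact reduction takes $r=\operatorname{rank}(S)$ regressions.

We show that $\min\{r,\ell+m\}$ regressions suffice for data with $m$ dependencies, and that no randomized adaptive method can use fewer. We also determine the cost of limited adaptivity. With a budget independent of $S$, the best fraction of every leading eigenvalue that $q$ deterministic rounds of regressions can guarantee is exactly $\cos^2\frac{\pi}{4q+2}$ for $q\le m$, and $1$ for $q>m$. In particular, once the data are dependent, targets chosen from the labels alone guarantee the fraction $3/4$, and randomization cannot improve it. The approximation bounds extend to ridge regression.

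## 1. Introduction

Canonical Correlation Analysis (CCA), Orthonormalized Partial Least Squares (OPLS), Linear Discriminant Analysis (LDA) and Hypergraph Spectral Learning (HSL) share one generalized eigenvalue problem. Replacing it by least squares is attractive, because least squares solvers exploit sparse data and accept regularization.

Sun et al. (2009) proved such a replacement when the $n$ centered data points have rank $n-1$. Regressing on the top $\ell$ eigenvectors of $S$ then gives the top $\ell$ generalized eigenvectors. A single repeated data point violates the hypothesis and can make the conclusion false (Section 6). The two-stage method of Sun et al. (2010) needs no hypothesis, but it regresses on the whole range of $S$, however small $\ell$ is.

In this paper, we determine what the equivalence costs when the rank is at least $n-1-m$.

- Each dependency costs one extra regression, until the two-stage count $r$ is reached. This count is optimal.
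- With $\ell+m$ regressions per round, $q$ rounds recover a fraction $\cos^2\frac{\pi}{4q+2}$ of every leading eigenvalue. This needs no spectral gap and has no dependence on dimension. For $q\le m$, no deterministic method with any fixed budget does better.

The theorem of Sun et al. (2009) is the case $m=0$ of the first statement.

**Notations:** The data matrix $X\in\mathbb R^{d\times n}$ satisfies $Xe=0$, where $e$ is the all-ones vector. Its *deficiency* is $n-1-\operatorname{rank}(X)$. We write $\Pi_{\mathcal N}$ for the orthogonal projector onto $\mathcal N$, and $\mathcal U\ominus\mathcal N$ for $\mathcal U\cap\mathcal N^\perp$. Eigenvalues are listed in decreasing order. The *Ritz values* of a positive semidefinite matrix on a subspace are the eigenvalues of its compression to that subspace, padded with zeros. Finally,
$$c_q=\cos^2\frac{\pi}{4q+2}.$$

**Organization:** Section 2 gives the background and the model. Section 3 states the main results, and Section 4 extends them to ridge regression. Sections 5 and 6 discuss cost and give an example. Section 7 concludes.

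## 2. Background and Related Work

### 2.1. The Eigenvalue Problem

We study
$$(XX^T)^\dagger XSX^Tw=\lambda w, \tag{1}$$
where $S\in\mathbb R^{n\times n}$ is positive semidefinite. Centering $S$ does not change Eq. (1), so we assume $Se=0$. Write
$$S=QDQ^T,\qquad Q^TQ=I_r,\qquad D=\operatorname{diag}(s_1,\dots,s_r),$$
with $s_1\ge\dots\ge s_r>0$ and $s_{r+1}=0$. For CCA and LDA with centered labels, $S$ is a projector. For OPLS and HSL, the $s_i$ are generally unequal.

The eigenvalues of Eq. (1) are $\lambda_1\ge\lambda_2\ge\cdots$. We always assume $\lambda_\ell>0$.

### 2.2. Least Squares Schemes

Let $P=X^\dagger X$. A *regression* on a target $t\in\mathbb R^n$ returns the solution $w(t)=(XX^T)^\dagger Xt$ and the fitted vector $X^Tw(t)=Pt$. Its residual is $t-Pt$.

A *scheme* knows $S$, $\ell$, $d$ and a bound $m$ on the deficiency, and accesses $X$ only through regressions. These are grouped into *rounds*. The targets of a round may depend, measurably, on all earlier answers and on a random seed. Other computation is unrestricted.

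The output is any $W\in\mathbb R^{d\times\ell}$. Let $\theta_1,\dots,\theta_\ell$ be the Ritz values of $S$ on $\operatorname{range}(X^TW)$. By Lemma 1 below and interlacing, $\theta_i\le\lambda_i$. The output is *exact* if equality holds for all $i\le\ell$. Equivalently, $X^TW$ spans a leading $\ell$-dimensional invariant subspace of $PSP$.

### 2.3. Earlier Work

Least squares formulations under rank conditions were given for LDA by Ye (2007) and for graph embeddings by Cai et al. (2007). In our terms, Theorem 2 and Corollary 1 of Sun et al. (2009) give an exact scheme with $\ell$ regressions for $m=0$. Sun et al. (2010) give an exact scheme with $r$ regressions for every $m$, also with ridge regularization. Zhang et al. (2010) prove a related result for discriminant analysis.

For approximate solutions, Ge et al. (2016) reduce generalized eigenvector computation to linear systems. Randomized block Krylov iteration (Musco & Musco, 2015), applied to $PSP$, reaches relative error $\varepsilon$ in $O(\varepsilon^{-1/2}\log r)$ rounds of $\ell$ regressions. Matrix-vector lower bounds are known when the matrix is entirely unknown (Simchowitz et al., 2018; Zhang et al., 2026). Here $S$ is known and only $m$ constraints are hidden. One round of regressions is also related to Nyström eigenvalue extraction, which Nakatsukasa and Tang (2026) analyze in terms of the angle to the leading eigenspace. We assume nothing about that angle.

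Several of our tools are classical.

- Imposing constraints one at a time is Weinstein's method of intermediate problems (Weinstein & Stenger, 1972; see also Golub, 1973).
- Finding a range with Gaussian vectors is standard (Halko et al., 2011).
- The eigenvalue count in Lemma 3 is the Birman–Schwinger principle. For low-rank matrix updates, see Arbenz and Golub (1988).
- Odd Chebyshev polynomials and adversaries that reveal one direction at a time come from the complexity theory of linear equations (Nemirovsky, 1992).
- Conditioning an invariant random matrix on adaptive queries is used by Braverman et al. (2020).

## 3. The Eigenvalue Problem versus Least Squares on Dependent Data

### 3.1. Matrix Properties

Define
$$\mathcal R=\operatorname{range}((I-P)Q),\qquad \mu=\dim\mathcal R .$$
Since $\mathcal R\subseteq e^\perp\ominus\operatorname{range}(P)$, the number $\mu$ is at most the deficiency. For a subspace $\mathcal N$, put
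$$S_{\mathcal N}=(I-\Pi_{\mathcal N})S(I-\Pi_{\mathcal N}).$$

**Lemma 1.** *For $\lambda\ne0$, the maps $w\mapsto X^Tw$ and $v\mapsto w(v)$ are inverse bijections between the $\lambda$-eigenspaces of Eq. (1) and of $PSP$.*

*Proof.* A solution $w$ of Eq. (1) lies in $\operatorname{range}(X)$, so $w=w(v)$ for $v=X^Tw$. Multiplying Eq. (1) by $X^T$ gives $PSPv=\lambda v$. Conversely, if $PSPv=\lambda v$, then $v=Pv=X^Tw(v)$. Multiplying by $(XX^T)^\dagger X$ gives Eq. (1). □

**Lemma 2.** *Let $\mathcal N\subseteq\mathcal N'\subseteq\mathcal R$.*

*(a) $S_{\mathcal R}=PSP$, and $\lambda_i(S_{\mathcal N})\ge\lambda_i(S_{\mathcal N'})\ge\lambda_i$.*

*(b) Every $v\in\operatorname{range}(S_{\mathcal N})$ lies in $\operatorname{range}(Q)+\mathcal N$, and its residual lies in $\mathcal R\ominus\mathcal N$.*

*(c) Suppose $v_1,\dots,v_a$ are orthonormal eigenvectors for the $a$ largest eigenvalues of $S_{\mathcal N}$ and have zero residuals. Then they are eigenvectors for the $a$ largest eigenvalues of $S_{\mathcal N'}$.*

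*Proof.* Since $\mathcal R\subseteq\ker P$, we have $\Pi_{\mathcal R}Q=(I-P)Q$, and so $S_{\mathcal R}=PSP$. Also $S_{\mathcal N'}=(I-\Pi_{\mathcal N'})S_{\mathcal N}(I-\Pi_{\mathcal N'})$, so interlacing gives (a).

For (b), write $v=Qc-x$ with $x=\Pi_{\mathcal N}Qc$. The residual is $(I-P)Qc-x\in\mathcal R$. Both $v$ and $Pv$ are orthogonal to $\mathcal N$.

For (c), each $v_i=Pv_i$ is orthogonal to $\mathcal N'$. It is therefore an eigenvector of $S_{\mathcal N'}$ with the same eigenvalue. By (a), these eigenvalues are still the largest. □

The next lemma gives the constant $c_q$. It places no bound on the size of $Z$.

**Lemma 3.** *Let $B=ZZ^T+B_0$ with $0\preceq B_0\preceq cI$. Let $\theta_i$ be the Ritz values of $B$ on $\mathcal K=\operatorname{range}[Z,BZ,\dots,B^{q-1}Z]$. Then, for every $i$,*
$$c_q\,\lambda_i(B)\le\max\{\theta_i,c\}.$$

*Proof.* Put $\theta=\max\{\theta_i,c\}$ and $\varphi=\pi/(4q+2)$. If $\theta=0$, then $B=ZZ^T$ and $\lambda_i(B)=\theta_i=0$. Otherwise, rescale so that $\theta=\cos^2\varphi$. We must show $\lambda_i(B)\le1$.

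The Chebyshev polynomial $T_{2q+1}$ is odd, so
$$R(x)=(-1)^q\sin\varphi\;\frac{T_{2q+1}(\sqrt{1-x})}{\sqrt{1-x}}$$
is a polynomial of degree $q$. Since $T_{2q+1}(\sin\varphi)=\cos q\pi$, we have $R(\theta)=1$. Moreover, $(1-x)R(x)^2\le1-\theta$ on $[0,1]$. Hence $p(x)=(1-R(x))/(\theta-x)$ is a polynomial of degree $q-1$, and
$$2p(x)-(\theta-x)p(x)^2=\frac{1-R(x)^2}{\theta-x}\ge\frac1{1-x} \tag{2}$$
on $[0,\theta)$. The outer inequality extends to $x=\theta$ by continuity.

Suppose $\lambda_i(B)>1$. Then $ZZ^T-(I-B_0)$ has at least $i$ positive eigenvalues. By congruence, $(I-B_0)^{-1/2}Z$ has at least $i$ singular values above $1$. Thus
$$a^TZ^T(I-B_0)^{-1}Za>\|a\|^2$$
for all nonzero $a$ in some $i$-dimensional subspace.

For such $a$, let $y=p(B_0)Za$. Replacing $B$ by $B_0$ does not change $\mathcal K$, so $y\in\mathcal K$. By Eq. (2),
$$
\begin{aligned}
y^T(B-\theta I)y&=\|Z^Ty\|^2-y^T(\theta I-B_0)y\\
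&\ge 2a^TZ^Ty-\|a\|^2-y^T(\theta I-B_0)y\\
&\ge a^TZ^T(I-B_0)^{-1}Za-\|a\|^2>0 .
\end{aligned}
$$
So $a\mapsto y$ is injective on that subspace, and the Courant–Fischer theorem gives $\theta_i>\theta$, a contradiction. □

For the lower bounds we use data $X=OP$, where $P$ is an orthogonal projector with $Pe=0$ and $O$ has orthonormal columns. Then $w(t)=OPt$. The last lemma controls outputs that are not combinations of computed solutions. Let $\mathcal Y$ be the span of all fitted vectors in a run.

**Lemma 4.** *(a) Let $d=n+\ell$ and let the scheme be deterministic. Then $O$ can be changed, without changing any answer, so that $\operatorname{range}(X^TW)\subseteq\mathcal Y$.*

*(b) Let $d=n$, and let $O$ be uniformly distributed and independent of $P$ and the seed. Given $P$, the seed and all answers, $O^T$ is a uniformly random isometry from $(O\mathcal Y)^\perp$ onto $\mathcal Y^\perp$.*

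*Proof.* The run depends on $O$ only through its restriction to $\mathcal Y$. For (a), keep that restriction and map $\mathcal Y^\perp$ isometrically into $(O\mathcal Y+\operatorname{range}W)^\perp$. This space has dimension at least $n-\dim\mathcal Y$.

For (b), each regression reveals $O$ on a vector determined by $P$, the seed and the earlier answers. By invariance and induction, $O$ remains uniform among orthogonal matrices with the revealed restriction. □

### 3.2. The Equivalence and Its Cost

A regression on a leading eigenvector of $S_{\mathcal N}$ is never wasted. By Lemma 2, it either confirms a true eigenvector or reveals a new dependency.

> **Algorithm 1: Residual deflation**
>
> Start with $\mathcal N=\{0\}$ and $a=0$. While $a<\ell$:
> 1. Let $v$ maximize $v^TS_{\mathcal N}v$ over unit vectors orthogonal to $v_1,\dots,v_a$.
> 2. Obtain $w(v)$ and the residual $z$. If $v$ is a combination of earlier targets modulo $\mathcal N$, combine the earlier answers. Otherwise, regress on $v$.
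> 3. If $z=0$, set $v_{a+1}=v$ and increase $a$. Otherwise, add $z$ to $\mathcal N$.
>
> Return $T=[v_1,\dots,v_\ell]^T$ and $W_{ls}=[w(v_1),\dots,w(v_\ell)]$.

The matrix $W_{ls}=(XX^T)^\dagger XT^T$ is the minimum-norm minimizer of $\|W^TX-T\|_F^2$.

**Theorem 1.** *For every centered $X$, the columns of $W_{ls}$ are eigenvectors of Eq. (1) for $\lambda_1,\dots,\lambda_\ell$, and $W_{ls}^TXX^TW_{ls}=I$. Algorithm 1 uses at most $\min\{r,\ell+\mu\}$ regressions and needs no bound on $\mu$.*

*If $\mu\le m$, such eigenvectors can also be computed in either of two ways:*

*(i) deterministically, in at most $m+1$ rounds of $\ell$ regressions;*

*(ii) with probability one, in at most two rounds and $\min\{r,\ell+m\}$ regressions in total.*

This count cannot be lowered by even one regression.

**Theorem 2.** *Let $\ell\le r$ and $m\ge0$. Consider schemes that use fewer than $\min\{r,\ell+m\}$ regressions.*

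*(a) Let $d=n+\ell$. For every $S$, every deterministic scheme has $\theta_\ell=0<\lambda_\ell$ on some $X$ of deficiency at most $m$.*

*(b) Let $d=n\ge3r$, and suppose that $s_\ell>s_{\ell+1}$ or that $S$ is a projector. There is a distribution on data of deficiency at most $m$, with $\lambda_\ell>0$, on which every randomized adaptive scheme is exact with probability zero.*

The formulation of Sun et al. (2009) also has the feature that all targets are fixed in advance. We now limit the number of rounds. The following method is block Krylov iteration started from their targets.

> **Algorithm 2: $q$ rounds of $b$ regressions**
>
> 1. Regress on the first $b$ columns of $Q$ to obtain $W_1$.
> 2. For $j=1,\dots,q-1$, regress on the columns of $SX^TW_j$ to obtain $W_{j+1}$.
> 3. Return the top $\ell$ eigenvectors of the pair $(XSX^T,XX^T)$ restricted to $\operatorname{range}[W_1,\dots,W_q]$.

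**Theorem 3.** *(a) If $\mu\le m$, Algorithm 2 with $b=\min\{r,\ell+m\}$ satisfies*
$$\theta_i\ \ge\ \cos^2\!\Big(\frac{\pi}{4q+2}\Big)\,\lambda_i\qquad(i=1,\dots,\ell).$$

*(b) Let $1\le q\le m$. For all $\ell$, $b$ and $\varepsilon>0$ there are $n$, $d$ and $S$ with the following property. Every deterministic scheme with $q$ rounds of $b$ regressions has $\theta_1\le(c_q+\varepsilon)\lambda_1$ on some $X$ of deficiency at most $m$.*

*(c) For $q=1$, part (b) also holds for randomized schemes, with probability at least $1-\varepsilon$.*

The three theorems are proved in the Appendix.

**Remark 1.** If $\operatorname{rank}(X)=n-1$, all residuals vanish and Algorithm 1 returns the top $\ell$ eigenvectors of $S$ as targets. This is the result of Sun et al. (2009). Theorem 1 improves on the two-stage count whenever $\ell+\mu<r$. For $m\ge r-\ell$, Theorem 2 shows that the two-stage count is optimal in the worst case.

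Theorems 1 and 3 together determine the value of each round.

**Corollary 1.** *Allow any number of regressions per round that depends only on $\ell$, $m$ and $q$. The best value of $\min_{i\le\ell}\theta_i/\lambda_i$ that can be guaranteed for all $S$ and all data of deficiency at most $m$ is as follows.*

| Rounds | Deterministic | Randomized, with probability at least $1/2$ |
|---|---|---|
| $q=1\le m$ | $3/4$ | $3/4$ |
| $2\le q\le m$ | $\cos^2\frac{\pi}{4q+2}$ | $1$ |
| $q>m$ | $1$ | $1$ |

## 4. Extensions

With ridge regularization, residuals do not vanish, but Algorithm 2 still applies. Let $\gamma\ge0$ and $C=XX^T+\gamma I$. Use the solutions $C^\dagger Xt$ in steps 1 and 2, and the pair $(XSX^T,C)$ in step 3.

In this section, $\lambda_i$ denotes the eigenvalues of $C^\dagger XSX^T$, and $\theta_i$ denotes those of the restricted pair, padded with zeros. Let $\rho_1\ge\dots\ge\rho_r$ be the eigenvalues of
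$$G=Q^TX^TC^\dagger XQ .$$
They are the squared regularized canonical correlations between the data and $Q$.

**Theorem 4.** *For every centered $X$, every $\gamma\ge0$ and $1\le b\le r$,*
$$c_q\lambda_i\le\max\{\theta_i,\ \rho_1s_{b+1}\}. \tag{3}$$
*If $b=\ell+k\le r$ for an integer $k\ge0$, then*
$$\theta_i\ge c_q\,\frac{\rho_{r-k}}{\rho_1}\,\lambda_i\qquad(i\le\ell). \tag{4}$$

The proof is in the Appendix. Neither bound has a rank hypothesis. By Eq. (3), one round recovers three quarters of every eigenvalue above $\frac43\rho_1s_{b+1}$, even for low-dimensional data. By Eq. (4), $k$ extra targets remove the $k$ smallest correlations from the bound, whether they come from exact or approximate dependencies.

## 5. Implementation via LSQR

Suppose a product with $X$ or $X^T$ costs $O(z)$ and LSQR (Paige & Saunders, 1982) takes $N$ iterations per regression. The regressions of the two-stage method then cost $O(Nr(n+d+z))$. Theorem 1 replaces $r$ in this bound by $\min\{r,\ell+\mu\}$.

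The matrix $S_{\mathcal N}$ need not be formed. If $U$ is an orthonormal basis of $\mathcal N$, its eigenvectors for nonzero eigenvalues are $(I-UU^T)QD^{1/2}y$, where $y$ is a corresponding eigenvector of
$$D-(D^{1/2}Q^TU)(D^{1/2}Q^TU)^T .$$
This is an $r\times r$ diagonal matrix minus a term of rank at most $\mu$. The two-round scheme of Theorem 1 solves only one such problem.

Since $1-c_q\le(\pi/4q)^2$, Algorithm 2 with $b$ as in Theorem 3(a) reaches relative error $\varepsilon$ in $\lceil\pi/(4\sqrt\varepsilon)\rceil$ rounds. All our statements assume exact regressions and exact arithmetic.

## 6. An Example

We report no experiments. The following example can be checked by hand. Let $n=4$ and
$$p_1=\tfrac12(1,-1,1,-1)^T,\quad p_2=\tfrac12(1,1,-1,-1)^T,\quad p_3=\tfrac12(1,-1,-1,1)^T .$$
Take $S=4p_1p_1^T+3p_2p_2^T+p_3p_3^T$. Let $X$ have rank $2$, with its first two columns equal. Then $X(p_1+p_3)=0$. The matrix $PSP$ has eigenvalue $3$ on $p_2$ and eigenvalue $5/2$ on $p_1-p_3$.

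For $\ell=1$, the target of Sun et al. (2009) is $p_1$. Its fitted vector $(p_1-p_3)/2$ is orthogonal to the correct one. Algorithm 1 deflates the residual $(p_1+p_3)/2$, selects $p_2$, and stops after two regressions.

At a larger scale, with one dependency, $r=1000$ and $\ell=10$, Theorem 1 needs at most $11$ regressions where the two-stage method needs $1000$.

## 7. Conclusions and Future Work

We removed the rank hypothesis from the least squares formulation of Eq. (1) at the optimal cost of $\min\{r,\ell+m\}$ regressions. We also found the exact worst-case accuracy of every number of rounds.

Two questions remain. One is the best accuracy of randomized schemes with fewer than $\ell+m$ regressions, since Theorem 2(b) rules out only exactness. The other is the stability of Algorithm 1 when regressions are inexact.

## Appendix

### Proof of Theorem 1

Algorithm 1 maintains two invariants:

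- $\mathcal N\subseteq\mathcal R$;
- $v_1,\dots,v_a$ are orthonormal leading eigenvectors of $S_{\mathcal N}$ with zero residuals.

Given these, the vector $v$ in step 1 is an eigenvector for $\lambda_{a+1}(S_{\mathcal N})\ge\lambda_{a+1}>0$. So $v\in\operatorname{range}(S_{\mathcal N})$. If $z=0$, the invariants hold with $a+1$. If $z\ne0$, then $z\in\mathcal R\ominus\mathcal N$ by Lemma 2(b), and Lemma 2(c) preserves the second invariant.

Each pass increases $a$ or $\dim\mathcal N$, so there are at most $\ell+\mu$ passes. At the end, Lemma 2(c) with $\mathcal N'=\mathcal R$ shows that $v_1,\dots,v_\ell$ are leading eigenvectors of $PSP$. Lemma 1 gives the claims about $W_{ls}$.

Since $X\mathcal N=0$, combining earlier answers in step 2 is valid. By Lemma 2(b), each target equals some $Qc$ modulo $\mathcal N$, with $c\in\mathbb R^r$. A regression is performed only if $c$ is independent of the earlier coefficient vectors. So there are at most $r$ regressions.

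For (i), regress in each round on $\ell$ orthonormal leading eigenvectors of $S_{\mathcal N}$, and add all residuals to $\mathcal N$. If they all vanish, Lemma 2(c) finishes the proof. Otherwise $\dim\mathcal N$ increases, which happens at most $\mu$ times.

For (ii), first suppose $r\le\ell+m$. Regress on the columns of $Q$. This gives $PQ$, hence $PSP$, and also $w(PQc)=w(Qc)$ for every $c$. Otherwise, regress on $m$ targets $Qg$ with independent standard Gaussian $g$. Their residuals span $\mathcal R$ almost surely. Then regress on $\ell$ leading eigenvectors of $S_{\mathcal R}=PSP$. □

### Proof of Theorem 2

Replacing $m$ by $\min\{m,r-\ell\}$, we may assume $\ell+m\le r$. The scheme then makes at most $\ell+m-1$ regressions. We take $X=OP$, where $P$ projects onto $e^\perp\ominus\mathcal N$ for some $\mathcal N\subseteq e^\perp$ of dimension at most $m$. Then $PSP=S_{\mathcal N}$, and interlacing gives $\lambda_\ell\ge s_{\ell+m}>0$. Since $Pe=0$, we may assume that all targets lie in $e^\perp$.

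**(a)** Answer the first $m$ targets with zero and let $\mathcal N$ be their span. Answer later targets according to the resulting $P$. Then $\dim\mathcal Y<\ell$, and Lemma 4(a) gives $\theta_\ell=0$.

**(b)** *Step 1: the distribution.* Choose $O$ and an $m$-dimensional $\mathcal N\subseteq e^\perp$ uniformly and independently.

If $S$ is a projector, this is the hard distribution. Put $\mathcal V=\operatorname{range}(S)$. Since $\lambda_\ell=1$, an exact output has $\operatorname{range}(X^TW)\subseteq\mathcal V$.

Otherwise $s_\ell>s_{\ell+1}$. Call a subspace $\mathcal N'\subseteq e^\perp$ *flat* if
$$\|\Pi_{\mathcal N'}Q\|_2^2<1-s_{\ell+1}/s_\ell .$$
The nonzero eigenvalues of $S_{\mathcal N'}$ are those of $A=D^{1/2}(I-Q^T\Pi_{\mathcal N'}Q)D^{1/2}$. For flat $\mathcal N'$ we have $(s_{\ell+1}/s_\ell)D\prec A\preceq D$. So $S_{\mathcal N'}$ has rank $r$, and
$$\lambda_\ell(S_{\mathcal N'})>s_{\ell+1}\ge\lambda_{\ell+1}(S_{\mathcal N'}).$$
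Let $\mathcal V(\mathcal N')$ be its leading $\ell$-dimensional invariant subspace.

Subspaces of flat spaces are flat. Flatness is an open condition and holds for subspaces of $e^\perp\cap\ker S$, so it has positive probability. The hard distribution is obtained by conditioning on $\mathcal N$ being flat, and we put $\mathcal V=\mathcal V(\mathcal N)$. Null events remain null after this conditioning, so we argue under the unconditioned law.

*Step 2: the first $m$ regressions.* Fix $O$ and the seed. The scheme is now deterministic and learns only the vectors $Pt$. Add regressions if it makes fewer than $m$. Let $\mathcal Y_j$ and $\mathcal N_j$ be the spans of the first $j$ fitted vectors and residuals. For $j<m$, put
$$\mathcal U=e^\perp\ominus(\mathcal Y_j\oplus\mathcal N_j).$$
The action of $P$ on $\mathcal Y_j\oplus\mathcal N_j$ is known. We may therefore replace the next target by its normalized component $t$ in $\mathcal U$, or by any unit $t\in\mathcal U$ if that component is zero. This loses no information and can only enlarge the span of fitted vectors.

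By rotational invariance, given the first $j$ answers, $\mathcal N\ominus\mathcal N_j$ is a uniform $(m-j)$-dimensional subspace of $\mathcal U$. Let $\nu$ be the next residual, normalized. Its law is invariant under rotations of $\mathcal U$ fixing $t$, and $(\nu^Tt)^2=\|\Pi_{\mathcal N}t\|^2$ has a beta distribution. Hence $\nu$ has a density on the unit sphere of $\mathcal U$, and
$$Pt=t-(\nu^Tt)\nu .$$
Almost surely, $\dim\mathcal Y_j=\dim\mathcal N_j=j$ for all $j\le m$, so $\mathcal N_m=\mathcal N$.

We claim that almost surely under the hard distribution,
$$\mathcal Y_m\cap\mathcal V=\{0\}. \tag{5}$$
The space $\mathcal Z=\mathcal U\cap\ker S$ has dimension at least $n-1-2j-r\ge2$. Fix a unit vector $\nu_0\in\mathcal Z$ orthogonal to $t$.

Suppose $S$ is a projector. The vector $\nu_0$ is orthogonal to $\mathcal Y_j+\mathcal V$, whereas $\nu_0^TPt=-(\nu^Tt)(\nu^T\nu_0)\neq0$ almost surely. So $Pt\notin\mathcal Y_j+\mathcal V$, and Eq. (5) follows by induction.

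*Step 3: Eq. (5) when $s_\ell>s_{\ell+1}$.* We show inductively that, almost surely, $\mathcal Y_j\cap\mathcal V(\mathcal N_j)=\{0\}$ whenever $\mathcal N_j$ is flat. This is trivial for $j=0$. Assume it for some $j<m$ with $\mathcal N_j$ flat. Write $B=S_{\mathcal N_j}$ and $\mathcal V_0=\mathcal V(\mathcal N_j)$.

Let $\Omega$ be the open set of unit $\nu\in\mathcal U$ for which $\mathcal N_j+\mathbb R\nu$ is flat. Rotating $\nu$ toward $\mathcal Z$ only scales $Q^T\nu$ down. So every point of $\Omega$ is joined within $\Omega$ to the unit sphere of $\mathcal Z$, and $\Omega$ is connected.

For $\nu\in\Omega$, take a basis of $\mathcal Y_j$ together with $t-(\nu^Tt)\nu$. Project these vectors onto $\mathcal V(\mathcal N_j+\mathbb R\nu)^\perp$, and let $\Phi(\nu)$ be their Gram determinant. The spectral gap makes $\Phi$ real analytic on $\Omega$. The induction step holds whenever $\Phi(\nu)\ne0$. A nonzero analytic function on a connected manifold vanishes only on a null set, so it suffices to find one such $\nu$.

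Since $B\nu_0=0$, we have $\Phi(\nu_0)\ne0$ unless
$$t=v+y,\qquad v\in\mathcal V_0,\quad y\in\mathcal Y_j .$$
Assume this decomposition. Then $v\ne0$, because $t\perp\mathcal Y_j$.

Let $u_1,\dots,u_r$ be orthonormal eigenvectors of $B$ with eigenvalues $\beta_1\ge\dots\ge\beta_r>0$. In this step, write $x_i=u_i^Tx$ for any vector $x$. Since $\ell+j<r$, there is a nonzero $\xi\in\operatorname{range}(B)$ orthogonal to $\mathcal V_0+\mathcal Y_j$. Define
$$\psi(h)=\sum_{i\le\ell<k\le r}\frac{\beta_k\,\xi_kh_k\,v_ih_i}{\beta_i-\beta_k},\qquad v'=\sum_{i\le\ell}\Big(\sum_{\ell<k\le r}\frac{\beta_k\xi_k^2}{\beta_i-\beta_k}\Big)v_iu_i .$$
The inner sums in $v'$ are positive, so $0\ne v'\in\mathcal V_0$. By the induction hypothesis, its component $v''$ orthogonal to $\mathcal Y_j$ is nonzero. Both $\xi$ and $v''$ lie in $\mathcal U\cap\nu_0^\perp$, and
$$\psi(\xi+\epsilon v'')=\epsilon\|v''\|^2+O(\epsilon^2).$$
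Hence some unit $h\in\mathcal U\cap\nu_0^\perp$ has $\psi(h)\ne0$.

For small $\delta>0$, take $\nu=\sqrt{1-\delta}\,\nu_0+\sqrt\delta\,h\in\Omega$ and $J=I-\nu\nu^T$. The map $J$ is injective on $\nu_0^\perp$ and fixes $\mathcal Y_j$. On $\operatorname{range}(B)$, the map $BJ$ equals
$$B_\delta=B-\delta Bhh^T .$$
Let $\mathcal V_\delta$ be the invariant subspace of $B_\delta$ for its $\ell$ largest eigenvalues, and let $\Gamma_\delta$ be the spectral projector onto it. Since $(JBJ)Jx=JB_\delta x$ for $x\in\operatorname{range}(B)$, we have $\mathcal V(\mathcal N_j+\mathbb R\nu)=J\mathcal V_\delta$.

Suppose $\Phi(\nu)=0$ for all small $\delta$. By continuity, $\mathcal V_\delta\cap\mathcal Y_j=\{0\}$. The injectivity of $J$ then gives $t=v(\delta)+y(\delta)$, with $v(\delta)\in\mathcal V_\delta$, $y(\delta)\in\mathcal Y_j$ and $v(\delta)\to v$. As $\xi$ is orthogonal to $t$ and $\mathcal Y_j$, we get $\xi^Tv(\delta)=0$.

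On the other hand, differentiating $B_\delta\Gamma_\delta=\Gamma_\delta B_\delta$ at $\delta=0$ gives
$$u_k^T\Gamma_0'u_i=-\frac{\beta_kh_kh_i}{\beta_i-\beta_k}\qquad(i\le\ell<k\le r).$$
Since $\xi^T\Gamma_0=0$,
$$\xi^Tv(\delta)=\xi^T(\Gamma_\delta-\Gamma_0)v(\delta)=-\delta\,\psi(h)+o(\delta),$$
which is nonzero for small $\delta$. This contradiction proves Eq. (5).

*Step 4: the output.* At most $\ell-1$ regressions follow the first $m$. By Eq. (5), $\dim(\mathcal Y\cap\mathcal V)\le\ell-1$ almost surely.

Now let $O$ be random again, and condition as in Lemma 4(b). We have
$$\dim(\mathcal V+\mathcal Y)<2r\le n-1-m=\operatorname{rank}(P).$$
So some nonzero $x\in\operatorname{range}(P)$ is orthogonal to $\mathcal V+\mathcal Y$. If a column $w$ of $W$ is not in $O\mathcal Y$, Lemma 4(b) gives $x^TX^Tw=x^TO^Tw\ne0$ almost surely, and then $X^Tw\notin\mathcal V$. Outside a null event, an exact output therefore has $\operatorname{range}(X^TW)\subseteq\mathcal Y\cap\mathcal V$. This is impossible, since that range must have dimension $\ell$. □

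### Proof of Theorem 3

**(a)** If $b=r$, the first round already spans all eigenvectors of Eq. (1) with nonzero eigenvalue, and the output is exact. Otherwise, apply Eq. (4), proved below, with $\gamma=0$ and $k=m$. The matrix $I-G=Q^T(I-P)Q$ has rank $\mu\le m$, so $\rho_1=\rho_{r-m}=1$.

**(b)** Let $K\ge q(b+1)+\ell$, $n=2K+2$ and $d=n+\ell$. Split $e^\perp$ orthogonally as $\mathbb Rg_0\oplus\mathcal E_1\oplus\mathcal E_0$, with $\|g_0\|=1$ and $\dim\mathcal E_1=\dim\mathcal E_0=K$. For large $L$, set
$$S=Lg_0g_0^T+\Pi_{\mathcal E_1}.$$

Put $\varphi=\pi/(4q+2)$ and $\tau=1/(2\cos\varphi)$. Define angles in $(0,\pi/2)$ by
$$\sin^2\alpha_0=\frac{2\tau^2}{L},\qquad \sin^2\alpha_k=\frac{\tau\sin k\varphi}{\sin(k+1)\varphi}\quad(1\le k\le2q-1).$$
For $k\ge1$, the sine addition formula gives $\cos^2\alpha_k=\tau\sin((k+2)\varphi)/\sin((k+1)\varphi)$. Consequently,
$$\sin\alpha_1=\tau,\qquad\cos\alpha_{k-1}\sin\alpha_k=\tau\ \ (2\le k\le 2q-1),\qquad\cos\alpha_{2q-1}=\sqrt2\,\tau . \tag{6}$$

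*The adversary.* On receiving the targets of round $j$, choose unit vectors $z_j\in\mathcal E_1$ and $z_j'\in\mathcal E_0$. Choose them orthogonal to all targets received so far and to all earlier $z_i,z_i'$. Define
$$
\begin{aligned}
f_j&=\sin\alpha_{2j-1}\,z_j-\cos\alpha_{2j-1}\,z_j', &\quad g_j&=\cos\alpha_{2j-1}\,z_j+\sin\alpha_{2j-1}\,z_j',\\
\xi_j&=\sin\alpha_{2j-2}\,g_{j-1}+\cos\alpha_{2j-2}\,f_j, &\quad \nu_j&=\cos\alpha_{2j-2}\,g_{j-1}-\sin\alpha_{2j-2}\,f_j .
\end{aligned}
$$
Put $\xi_{q+1}=g_q$. The $\xi_j$ and $\nu_j$ form an orthonormal basis of the $S$-invariant space $\mathcal C$ spanned by $g_0$ and all $z_j,z_j'$.

Let $P$ project onto $e^\perp\ominus\operatorname{span}(\nu_1,\dots,\nu_q)$, and let $X=OP$. The deficiency is $q\le m$, and $\lambda_\ell\ge s_{\ell+q}>0$. A target of round $j$ is orthogonal to every $\nu_i$ with $i>j$. So the adversary can answer round $j$ before making its later choices.

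For $x=\sum_{j=1}^{q+1}a_j\xi_j$, Eq. (6) gives
$$x^TSx=\tau^2\Big[2a_1^2+\sum_{j=1}^q(\tilde a_j+\tilde a_{j+1})^2\Big], \tag{7}$$
where $\tilde a_1=a_1\cos\alpha_0$, $\tilde a_{q+1}=\sqrt2\,a_{q+1}$, and $\tilde a_j=a_j$ otherwise.

*The true eigenvalue.* Take $a=(1,\dots,1,1/\sqrt2)$. As $L\to\infty$, the Rayleigh quotient of $x\in\operatorname{range}(P)$ tends to
$$\frac{\tau^2(2+4q)}{q+1/2}=4\tau^2=\frac1{c_q}.$$
Thus $\lambda_1\ge1/c_q-o(1)$, uniformly in $K$.

*The computed eigenvalue.* Every target is orthogonal to $g_q$, and $Pg_q=g_q$. So $\mathcal Y\subseteq\operatorname{range}(P)\cap g_q^\perp$. We claim that
$$x^TSx\le\|x\|^2\qquad\text{for all }x\in\operatorname{range}(P)\cap g_q^\perp. \tag{8}$$
This space is $\operatorname{span}(\xi_1,\dots,\xi_q)\oplus(e^\perp\ominus\mathcal C)$. The matrix $S$ has no cross terms between the two summands and is at most $I$ on the second.

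On the first summand, the bracket in Eq. (7) is at most
$$2a_1^2+\sum_{j<q}(|a_j|+|a_{j+1}|)^2+a_q^2 .$$
As a quadratic form in $(|a_j|)$, this has a tridiagonal matrix with diagonal $(3,2,\dots,2)$ and off-diagonal entries $1$. The positive vector $(\cos(2j-1)\varphi)_{j=1}^q$ is an eigenvector with eigenvalue $4\cos^2\varphi=\tau^{-2}$. By the Perron–Frobenius theorem this is the largest eigenvalue, which proves Eq. (8).

Lemma 4(a) now gives $\theta_1\le1$ for a suitable $O$. Taking $L$ large proves (b).

**(c)** Use the same construction with $q=1$ and $d=n$. Choose $O$, $z_1$ and $z_1'$ uniformly and independently. Fix $L$ so large that $\lambda_1\ge(3/4+\varepsilon/2)^{-1}$.

By Lemma 4(b), the components of the columns of $O^TW$ orthogonal to $\mathcal Y$ span a conditionally uniform subspace of $\mathcal Y^\perp$, of dimension at most $\ell$. Such a subspace has the law of the span of that many independent Gaussian vectors projected onto $\mathcal Y^\perp$. We may therefore couple the run so that
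$$\operatorname{range}(X^TW)\subseteq P\mathcal T,$$
where $\mathcal T\subseteq e^\perp$ is spanned by the centered targets and $\ell$ centered Gaussian vectors. Since there is only one round, $\mathcal T$ is independent of $(z_1,z_1')$.

Put $\eta^2=\|\Pi_{\mathcal T}z_1\|^2+\|\Pi_{\mathcal T}z_1'\|^2$. Then $\mathbb E\,\eta^2\le2(b+\ell)/K$. For a unit $x\in\mathcal T$, let $x'$ be its projection onto $\{z_1,z_1'\}^\perp$. We have
$$\|x-x'\|\le\eta,\qquad Px'\perp g_1,\qquad\|Px'\|\ge(1-\eta)\sin\alpha_0 .$$
For small $\eta$, Eq. (8) gives
$$\frac{\|S^{1/2}Px\|}{\|Px\|}\le\frac{\|Px'\|+\sqrt L\,\eta}{\|Px'\|-\eta}.$$
The right side tends to $1$ as $\eta\to0$, uniformly in $x$. For large $K$, Markov's inequality gives $\theta_1\le(3/4+\varepsilon)\lambda_1$ with probability at least $1-\varepsilon$. By averaging, the same holds over the seed alone for some fixed $X$. □

### Proof of Theorem 4

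Let $F=(C^\dagger)^{1/2}X$ and $B=FSF^T$. The eigenvalues of $B$ are the $\lambda_i$, and $G=(FQ)^T(FQ)$. Let $Q_b$ consist of the first $b$ columns of $Q$, and let $D_b$ be the leading $b\times b$ block of $D$. Then
$$C^{1/2}W_1=FQ_b,\qquad C^{1/2}W_{j+1}=B\,C^{1/2}W_j .$$
So the $\theta_i$ are the Ritz values of $B$ on the space $\mathcal K$ of Lemma 3, with $Z=FQ_bD_b^{1/2}$. Moreover,
$$0\preceq B-ZZ^T\preceq s_{b+1}FQQ^TF^T\preceq\rho_1s_{b+1}I .$$
Lemma 3 gives Eq. (3).

Now let $b=\ell+k$ and $i\le\ell$. We have $\operatorname{range}(FQ_b)\subseteq\mathcal K$ and $B\succeq s_bFQ_bQ_b^TF^T$. Let $G_b$ be the leading $b\times b$ block of $G$. Cauchy interlacing gives
$$\theta_i\ge s_b\,\lambda_\ell(G_b)\ge s_b\,\rho_{\ell+r-b}\ge s_{b+1}\,\rho_{r-k}.$$
Hence $(\rho_{r-k}/\rho_1)\max\{\theta_i,\rho_1s_{b+1}\}\le\theta_i$, and Eq. (4) follows from Eq. (3). □
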